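\documentclass[10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\allowdisplaybreaks
\newtheorem{mythm}{Theorem}
\newtheorem{mycorr}{Corollary}
\newtheorem{myclaim}{Claim}
\newtheorem{mydef}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{\LARGE \bf Optimally Biased Providers for an Event with Many Outcomes:\\ A Sharp Error Law below Twice Chance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a rational-information-consumer (RIC) who must identify an event with $M$ equally likely outcomes from $n$ conditionally independent biased-information-providers (BIPs). The $i$-th BIP, used alone, identifies the outcome with probability $\ell_i/M$, that is, $\ell_i$ times as often as chance. The RIC may choose the biases and the message alphabets freely. For $M=2$, Kesavareddigari and Eryilmaz showed that identical, fully-biased BIPs are optimal.

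We determine what the best biases achieve when $M$ is large. If the $\ell_i$ stay below $2$ by a fixed margin, then the least probability of error is $(1+o(1))\,M/(2\ell_1\cdots\ell_n)$, provided that this quantity tends to zero and its logarithm is $o(\sqrt{\ln M})$ in size. Hence \emph{no coordination of the biases improves on choosing them at random}, even by a constant factor. The bound $2$ cannot be raised: at $\ell_i=2$ the error is zero as soon as $\ell_1\cdots\ell_n\ge M$. We also obtain the exact optimum for every $n$ when $\ell_i\le M/(M-1)$. As a consequence for channel coding, the largest code of length $n$ and small error probability $\varepsilon$ for Elias's $q/(q-1)$ channel, $q\geq 3$, has $(2+o(1))\,\varepsilon\,(q/(q-1))^n$ words.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider an agent who collects reports of one event from several unreliable sources. Kesavareddigari and Eryilmaz~\cite{KE}, whose terms RIC and BIP we adopt, asked how these sources should be biased when their individual error rates are fixed. Their answer for a true/false event is an echo chamber: every source should lean as far as possible in the same direction.

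Many events are not binary. A rumor has many possible origins, a symptom has many possible causes, and an image has many possible labels. A bias is then a whole pattern of confusions among the outcomes, and different sources can be given patterns that complement each other. The goal of this work is to find the least error that such a design can reach, and to decide whether careful design is needed to reach it.

The question is related to three topics: Aggregation of Biased Sources, Composition of Information Leakage, and Channel Coding.

It has long been known that a biased source can be the more useful one~\cite{Calvert}, and that individual accuracies do not determine joint accuracy~\cite{Cover}. Recent estimates for asymmetric experts are in~\cite{KA}. Like~\cite{KE}, these works treat two outcomes.

In the study of privacy, $\ln\ell_i$ is the maximal leakage of the $i$-th source. The composition rule for this quantity bounds the joint accuracy by $\ell_1\cdots\ell_n/M$~\cite{IWK}. It gives no information once $\ell_1\cdots\ell_n\geq M$, which is where small errors become possible. The strong composition theorems of~\cite{WWIS} repeat a given channel with $M$ fixed. We seek the optimum over all channels, as was done for differential privacy in~\cite{KOV}.

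Our optimal sources turn out to be channels of zero dispersion, the simplest being the $q/(q-1)$ channel~\cite{Elias}. For such a channel, with capacity $C_0$, the general finite-length theory determines the logarithm of the largest code size only as $nC_0+O(1)$~\cite{PPV}. The counting converse and random coding (see also~\cite{BF}) place this size between about $2\varepsilon e^{nC_0}$ and $e^{nC_0}/(1-\varepsilon)$. The sphere-packing exponent is infinite at all rates below capacity, and the straight-line bound~\cite{SGB} does not match random coding. Lower bounds on the \emph{expected number} of competing codewords come from the theory of distance distributions~\cite{AB}. Turning them into bounds on the \emph{probability} of having a competitor is the hard step, carried out in~\cite{BM} at the level of exponents for the binary symmetric channel. We take this step with the sharp constant, uniformly over all alphabets.

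Our main contributions are the following.
\begin{itemize}
\item For any prior, it suffices to use BIPs that only rule outcomes out. The RIC can become certain if and only if the individual accuracy is at least the total prior of the two likeliest outcomes (cf.\ Theorem~\ref{thm:structure}). For weak BIPs we find the exact optimum (cf.\ Theorem~\ref{thm:weak}).
\item Our main result is that, below twice chance, the least error is asymptotic to $M/(2\ell_1\cdots\ell_n)$ (cf.\ Theorem~\ref{thm:main}). This fixes the necessary number of BIPs up to rounding (cf.\ Corollary~\ref{cor:number}).
\item For the $q/(q-1)$ channel we obtain the asymptotic size of optimal codes and the slope of the reliability function at capacity (cf.\ Corollary~\ref{cor:code}). To our knowledge, neither was known.
\end{itemize}

Section~\ref{sec:model} gives the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:num} gives numerical examples.

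\section{System Model}
\label{sec:model}

\noindent\textbf{Event and Providers:} The event $X$ takes values in $[M]=\{1,\dots,M\}$, $M\ge2$, with prior $\rho_1\ge\dots\ge\rho_M>0$. The $i$-th BIP is a channel $P_i(y|x)$ with an arbitrary finite output alphabet. The reports $Y_1,\dots,Y_n$ are independent given $X$, as the graph-blind RIC of~\cite{KE} assumes.

\noindent\textbf{Decision Policy:} The RIC knows the channels and declares an outcome of largest posterior probability. We write $P_e$ for its probability of error.

\noindent\textbf{Channel Accuracy:} The accuracy of a BIP is the probability of identifying $X$ from its report alone,
\[
a(P_i)=\sum_y\max_x\rho_xP_i(y|x).
\]
For a binary channel whose error rate $r$ is at most the smaller prior probability, this is $1-r$. Given $a_1,\dots,a_n\in[\rho_1,1]$, let $P_e^*$ be the infimum of $P_e$ over all systems with $a(P_i)\le a_i$. Requiring equality does not change $P_e^*$, because we can raise a BIP's accuracy by letting it also disclose $X$ with some probability. For the uniform prior we write
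\[
a_i=\frac{\ell_i}{M},\qquad p_i=\frac1{\ell_i},\qquad L=\prod_{i=1}^n\ell_i,\qquad \lambda=\frac ML,\qquad t=\ln\frac1\lambda .
\]

\noindent\textbf{Channel Bias:} We use $|\cdot|$ for Lebesgue measure as well as for cardinality.

\begin{mydef}[Eliminating BIPs]
An \textbf{eliminating} BIP with parameter $a\geq\rho_1$ is given by sets $A_1,\dots,A_M\subseteq[0,1]$, each a finite union of intervals, with $|A_x|=\rho_x/a$. When $X=x$, it reports a uniformly random point of $A_x$.
\end{mydef}

The report $y$ rules out every $x$ with $y\notin A_x$, and leaves the others equally likely. Only the set $\{x:y\in A_x\}$ matters, so the alphabet is effectively finite. The accuracy is $a|\bigcup_xA_x|\le a$. These BIPs take the place of the fully-biased channels of~\cite{KE}.

\section{Main Results}
\label{sec:main}

We first describe the optimal BIPs and solve the problem for weak BIPs. We then state the main theorem and its consequences.

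\subsection{Characterization of the Optimal Providers}

\begin{mythm}[Eliminating BIPs are optimal]
\label{thm:structure}
For any prior, every BIP of accuracy at most $a$ can be simulated from an eliminating BIP with parameter $a$. Moreover, a finite system of BIPs of accuracy at most $a$ with $P_e=0$ exists if and only if $a\ge\rho_1+\rho_2$.
\end{mythm}

From now on the prior is uniform, so the threshold for certainty is $\ell=2$. At that value each BIP can report one binary digit of $X$, and $P_e^*=0$ whenever $\lambda\le1$.

\begin{mythm}[Exact optimum for weak BIPs]
\label{thm:weak}
If $\ell_i\le M/(M-1)$ for all $i$, then
\[
P_e^*=\frac LM\sum_{k=2}^M(-1)^k\binom Mk\prod_{i=1}^n\bigl(1-k(1-p_i)\bigr).
\]
The optimum is attained when each BIP rules out at most one outcome at a time.
\end{mythm}

For $M=2$ this equals $\frac12\prod_i(2-\ell_i)=\frac12\prod_i(2r_i)$, where $r_i=1-a_i$. This is the error of the S-channels in~\cite[Corollary~1]{KE} at equal priors.

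\subsection{The Least Error for Many Outcomes}

When $M$ is large, a BIP with a fixed $\ell_i>1$ rules out many outcomes at once. One could hope to arrange these eliminations so that the survivors of some BIPs are separated by the others, as binary digits do. Below twice chance this brings no gain.

\begin{mythm}[Random biases are optimal below twice chance]
\label{thm:main}
Fix $\delta\in(0,1)$, and suppose that $1\le\ell_i\le2-\delta$ for all $i$.
\begin{enumerate}
\item[(a)] We always have $P_e^*\le\lambda/2$. There is a constant $C$, depending only on $\delta$, such that for all $t\ge2$,
\[
P_e^*\ \ge\ \lambda\exp\Bigl(-C\sqrt t\,\ln t-\frac{Ct^2}{\ln M}\Bigr).
\]
\item[(b)] Along any sequence of problems with $t\to\infty$ and $t=o(\sqrt{\ln M})$,
\[
P_e^*=(1+o(1))\,\frac{M}{2\,\ell_1\cdots\ell_n}.
\]
\end{enumerate}
The upper bound is attained by eliminating BIPs whose sets are chosen independently at random.
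\end{mythm}

Some upper limit on $t$ is necessary in (b). For $M=2$ and equal $\ell_i=\ell\in(1,2)$, the error $\frac12(2-\ell)^n$ is exponentially smaller than $\lambda$. The margin $\delta$ is also necessary, since the error vanishes at $\ell_i=2$.

\subsection{Gains over Unbiased Providers and Consequences for Coding}

\begin{mycorr}[Number of BIPs]
\label{cor:number}
Fix $\ell\in(1,2)$. Let $\varepsilon\to0$ with $\ln(1/\varepsilon)=o(\sqrt{\ln M})$. The least number of BIPs of accuracy $\ell/M$ that achieve $P_e\le\varepsilon$ is
\[
\Bigl\lceil\log_\ell\frac{M}{2\varepsilon}-o(1)\Bigr\rceil .
\]
Unbiased BIPs of the same accuracy, which spread their errors evenly over the wrong outcomes, need $n\ge(1-o(1))\,M\ln M/(\ell-1)^2$.
\end{mycorr}

Thus the best biases reduce the number of providers from order $M\ln M$ to order $\ln M$.

The $q/(q-1)$ channel replaces an input letter by a uniformly random \emph{different} letter of a $q$-letter alphabet. Its capacity is $C_q=\ln\frac q{q-1}$.

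\begin{mycorr}[Optimal codes for the $q/(q-1)$ channel]
\label{cor:code}
Fix $q\ge3$. If $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(\sqrt n)$, then the largest code of length $n$ with average error at most $\varepsilon$ has $(2+o(1))\,\varepsilon\,e^{nC_q}$ words. The reliability function satisfies $E(R)=C_q-R+O\bigl((C_q-R)^2\bigr)$ as $R\uparrow C_q$.
\end{mycorr}

\section{Lower Bound on Error Probability}
\label{sec:proofs}

\subsection{Reduction to boxes, and weak providers}

\begin{proof}[\underline{Proof of Theorem~\ref{thm:structure}}]
Let $P$ have accuracy $a'\le a$. Partition $[0,1]$ into intervals $I_y$ of lengths $\max_x\rho_xP(y|x)/a'$. Let $A_x$ meet $I_y$ in an interval of length $\rho_xP(y|x)/a$, which is at most $|I_y|$. Then $|A_x|=\rho_x/a$, and a uniform point of $A_x$ lies in $I_y$ with probability $P(y|x)$. This proves the first statement.

Eliminating BIPs with sets $A_{x,i}$ make no error exactly when the boxes $B_x=\prod_iA_{x,i}$ are disjoint up to null sets. If $\rho_1+\rho_2>a$, then $A_{1,i}$ and $A_{2,i}$ overlap for every $i$, and so do $B_1$ and $B_2$. Otherwise any given pair of outcomes can be assigned disjoint sets, and one BIP for each pair suffices.
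\end{proof}

It remains to study eliminating BIPs under the uniform prior. Then $|A_{x,i}|=p_i$ and $|B_x|=1/L$. For $J\subseteq[n]$, let
\[
p_J=\prod_{i\in J}p_i,\qquad \cL_J(y)=\{x: y_i\in A_{x,i}\text{ for all }i\notin J\},\qquad N_J=|\cL_J|,\qquad N=N_\emptyset .
\]
Thus $\cL_J$ is the list of outcomes that survive when the BIPs in $J$ are ignored. Unless stated otherwise, $y$ is \emph{uniformly} distributed on the cube, so that the mean of $N_J$ is $\lambda/p_J$. The RIC is correct with probability $(L/M)\,|\bigcup_xB_x|=\Pr(N\ge1)/\lambda$. Since $\E N=\lambda$, we get
\begin{equation}
\label{eq:error}
P_e=\Delta/\lambda,\qquad\text{where }\Delta:=\E(N-1)_+ .
\end{equation}

\begin{proof}[\underline{Proof of Theorem~\ref{thm:weak}}]
Since $M(1-p_i)\le1$, we can make the complements of $A_{1,i},\dots,A_{M,i}$ disjoint. In this design, let $v_i(m)$ be the probability that at least one of $m$ given outcomes survives BIPs $i+1,\dots,n$. By symmetry, $v_i(m)-v_i(m-1)$ is the probability that one given outcome survives while $m-1$ others do not. This is nonincreasing in $m$, so $v_i$ is concave.

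In any design, BIP $i$ removes a random number $d$ of $m$ given outcomes, with $\E d=m(1-p_i)$. By concavity,
\[
\E\,v_i(m-d)\le v_i(m)-m(1-p_i)\bigl(v_i(m)-v_i(m-1)\bigr)=v_{i-1}(m).
\]
Backward induction gives $\Pr(N\ge1)\le v_0(M)$ for every design. In the disjoint design, $k$ given outcomes all survive with probability $\prod_i(1-k(1-p_i))$. Inclusion--exclusion now gives the formula.
\end{proof}

\subsection{Comparing the system with its subsystems}

We begin the proof of Theorem~\ref{thm:main}. Take the sets $A_{x,i}$ to be independent, uniformly rotated arcs of length $p_i$ on the circle $[0,1)$. For each $y$, the count $N(y)$ is then binomial with parameters $M$ and $1/L$. So the average of $\Delta$ is at most $\E\binom N2\le\lambda^2/2$, and $P_e^*\le\lambda/2$.

For the lower bounds, fix any system of eliminating BIPs with $t\geq2$. We may assume that $\delta\le1/2$. A group of eliminating BIPs acts as a single one, on a product space, whose $\ell$ is the product of theirs. Merge the BIPs with $\ell_i<1+\delta/3$ into groups with product in $[1+\delta/3,(1+\delta/3)^2)$. Merge any leftover group into one other BIP or group. All products are then at most $(2-\delta)(1+\delta/3)\le2-\delta/3$. After renaming $\delta$ and $n$, we may therefore assume that
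\[
1+\delta\le\ell_i\le2-\delta\quad\text{for all }i,\qquad n\ge\log_2L\ge\ln M .
\]
Below, $c$ and $C$ denote positive constants that depend only on $\delta$.

The plan is to ignore about $t$ randomly chosen BIPs, so that the list typically has several members, and then to follow pairs from this list back to the full system. Deleting coordinates to create a list goes back to~\cite{SGB}. Averaging over the deleted coordinate is familiar from EXIT functions~\cite{AKB}, and our smooth cutoff is modeled on IMS localization~\cite{CFKS}.

For an ordered pair $x\ne x'$, define
\[
u_i=|A_{x,i}\cap A_{x',i}|,\qquad b_i=\frac{p_i^2}{u_i},\qquad h=h(x,x')=\frac1n\sum_{i=1}^nb_i .
\]
Since $2p_i-1\le u_i\le p_i$, we have $u_i\ge\delta/2$ and $1/2\le b_i\le1/\delta$. For $0\le j\le n$, let $J$ be a uniformly random $j$-element subset of $[n]$; the symbol $\E$ also averages over $J$. Define a finite measure $m_j$ on quadruples $(J,x,x',y)$ by
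\[
\int f\,dm_j=\E_J\sum_{x\ne x'}\ \prod_{i\in J}b_i\int_{B_x\cap B_{x'}}f\,dy .
\]
It has three properties that we will use repeatedly.

First, integrating out $y_J$ shows that, if $f$ does not depend on $y_J$,
\begin{equation}
\label{eq:list}
\int f\,dm_j=\E\Bigl[p_J^2\sum_{x\ne x'\in\cL_J}f\Bigr].
\end{equation}
So $m_j$ gives equal weight to all ordered pairs in the list $\cL_J$. Given $J$, the pair, and $y_{J^c}$, the coordinates $y_i$, $i\in J$, are independent and uniform on $A_{x,i}\cap A_{x',i}$.

Second, Maclaurin's inequality~\cite{HLP} states that $\E_J\prod_{i\in J}z_i\le(\frac1n\sum_iz_i)^j$ for nonnegative $z_i$. Apply it with $z_i=b_i$. Since $\Delta=\int N^{-1}dm_0$, we obtain
\begin{equation}
\label{eq:transfer}
\Delta\ \ge\ \int\frac{h^{-j}}{N}\,dm_j\ \ge\ \int\frac{h^{-j}}{N_J}\,dm_j .
\end{equation}

Third, we can estimate $h$ by deleting one more BIP. For $j<n$, let $h_J$ be the mean of $b_i$ over $i\notin J$, so that
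\begin{equation}
\label{eq:hJ}
h\le h_J+Cj/n .
\end{equation}
Choose $i\notin J$ uniformly, and put $J'=J\cup\{i\}$ and $N'=N_{J'}$. Multiplying by $b_i$ turns the weight in $m_j$ into the weight in $m_{j+1}$. Given $J'$, $i$ and $y_{J'^c}$, with $N'\ge2$, define two probability densities in the variable $z=y_i$:
\[
F(z)=\frac{\ell_i}{N'}\sum_{x\in\cL_{J'}}\ind[z\in A_{x,i}],\qquad
\phi(z)=\frac1{N'(N'-1)}\sum_{x\ne x'\in\cL_{J'}}\frac{\ind[z\in A_{x,i}\cap A_{x',i}]}{u_i}.
\]
Then $N_J=p_iN'F$, $0\le F\le2$, and $\phi\le(N_J/N')^2/(2p_i-1)\le CF^2$. For any function $g\geq0$,
\begin{equation}
\label{eq:step}
\int h_J\,g(J,N_J)\,dm_j=\E\Bigl[p_{J'}^2N'(N'-1)\int\phi(z)\,g\bigl(J,p_iN'F(z)\bigr)\,dz\Bigr].
\end{equation}

Finally, put
\[
U_j=\int\frac{dm_j}{N_J}=\E\bigl[p_J^2(N_J-1)_+\bigr],\qquad U=\max_{0\le j\le n}U_j .
\]
Note that $U_0=\Delta$ and $U_j\le\lambda(1+\delta)^{-j}$. The next claim shows that $U$ is large, and that it controls long lists in every subsystem.

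\begin{myclaim}
\label{cl:tail}
We have $U\ge c\lambda^2/t$. For any threshold $K$, which may depend on $J$,
\begin{equation}
\label{eq:tail}
\E\Bigl[Kp_J^2N_J\ \ind\bigl[2\le K\le\min(N_J,1/p_J)\bigr]\Bigr]\le8jU .
\end{equation}
\end{myclaim}

\begin{proof}
Order $[n]$ at random, and let $J$ be the shortest initial segment with $p_J\le\lambda/2$. It exists because $p_{[n]}=\lambda/M$. Then $|J|\le Ct$ and $p_J\ge\lambda/4$, and the mean of $(N_J-1)_+$ over $y$ is at least $\lambda/p_J-1\geq1$. Hence $\sum_{j\le Ct}U_j\ge\lambda^2/16$.

For~\eqref{eq:tail}, take $J$ with $2\le K\le1/p_J$ and order it at random. Let $I$ be the longest initial segment with $p_I\ge2/K$. Then $I\ne J$ and $p_I\le4/K$. The average of $N_{J\setminus I}$ over $y_I$ is $p_IN_J$. If $N_J\ge K$, then $p_IN_J\ge2$, and so
\[
Kp_J^2N_J\le4p_{J\setminus I}^2\,p_IN_J\le8p_{J\setminus I}^2\,(p_IN_J-1)\le8p_{J\setminus I}^2\,\E_{y_I}(N_{J\setminus I}-1)_+ .
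\]
Bound the last expression by its sum over all $j$ proper initial segments. The segment of length $d$ contributes $8U_{j-d}$ in expectation.
\end{proof}

\subsection{A bound with the correct exponent}

\begin{myclaim}
\label{cl:rough}
$U\le\Delta\exp\bigl(C\sqrt t\ln t+Ct^2/n\bigr)$.
\end{myclaim}

\begin{proof}
Put $s=t^{-1/2}$ and $K=t^{2\sqrt t}$, so that $K^s=t^2$. Let $\chi(k)=\min(k^{-s},K^{1-s}/k)$ and $W_j=\int\chi(N_J)\,dm_j$. For $k\ge1$ we have $1/k\le\chi(k)\le K/k$, so $U_j\le W_j\le KU_j$. Choose $j$ to maximize $W_j$. Then
\[
c\lambda^2/t\le U\le W_j\le K\lambda(1+\delta)^{-j},
\]
which gives $j\le Ct$. By~\eqref{eq:transfer},
\begin{equation}
\label{eq:rough}
\Delta\ge K^{-1}\int h^{-j}\chi(N_J)\,dm_j .
\end{equation}
If $(1+\delta)^j<K$, then $j\le C\sqrt t\ln t$. If $j=n$, then $j=j^2/n\le Ct^2/n$. In either case the claim follows from~\eqref{eq:rough} and $h\le1/\delta$.

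Otherwise apply~\eqref{eq:step} with $g=\chi$. Write $R=p_iF\in[0,1]$, so that $\phi\le CR^2$. When $N'\le K$, we have $\chi(RN')/\chi(N')=R^{-s}\le1+s/R$, whose integral against $\phi$ is at most $1+Cs$. When $N'>K$, the ratio is at most $1/R$, whose integral is at most $C$. Therefore
\[
\int h_J\,\chi(N_J)\,dm_j\le(1+Cs)W_{j+1}+CK^{1-s}\,\E\bigl[p_{J'}^2N'\,\ind[N'\ge K]\bigr].
\]
Since $K\le(1+\delta)^j\le1/p_{J'}$, inequality~\eqref{eq:tail} bounds the last term by $CtK^{-s}U\le CsW_j$. Also $W_{j+1}\le W_j$. By~\eqref{eq:hJ}, the mean of $h$ under the probability measure $\chi(N_J)m_j/W_j$ is thus at most $1+Cs+Cj/n$. Jensen's inequality in~\eqref{eq:rough} gives $\Delta\ge K^{-1}U\exp(-Cjs-Cj^2/n)$.
\end{proof}

\begin{proof}[\underline{Proof of Theorem~\ref{thm:main}(a)}]
The upper bound was shown above. For the lower bound, combine~\eqref{eq:error} with Claims~\ref{cl:tail} and~\ref{cl:rough}, and use $n\ge\ln M$.
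\end{proof}

\subsection{The sharp constant}

A design could still gain a constant factor if two surviving outcomes usually brought a third one with them. The next claim will exclude this. For distinct $x,x',x''$, let
\[
\tau_i=|A_{x,i}\cap A_{x',i}\cap A_{x'',i}|/u_i ,
\]
where $u_i$ and $b_i$ refer to the pair $(x,x')$.

\begin{myclaim}
\label{cl:triple}
There is $\eta=\eta(\delta)\in(0,1)$ with the following property. If $h>1-\eta$ for all three pairs among $x,x',x''$, and $h(x,x')\le1+\eta$, then $\frac1n\sum_ib_i\tau_i\le1-\eta$.
\end{myclaim}

\begin{proof}
We drop the index $i$, and denote averages over $i$ by a bar. Let $u',b'$ and $u'',b''$ belong to the other two pairs, and put $d=u(1-\tau)$. Then $u'\ge u-d$, and $b-b'=p^2(u'-u)/(uu')$ with $1\le p^2/(uu')\le C$. Hence $(u'-u)_+\le b-b'+Cd$, and likewise for $u''$. So the quantity
\[
e=d+(u'-u)_++(u''-u)_+
\]
satisfies $\bar e\le C(\eta+\bar d)$.

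The union of the three sets has measure at most $1$. By inclusion--exclusion, $u'+u''\ge3p-1-d$, and therefore $2u\ge3p-1-e$. Since $u\ge\delta/2$, it follows that
\[
b\le\frac{2p^2}{3p-1}+Ce=1-\frac{(2p-1)(1-p)}{3p-1}+Ce\le1-c+Ce .
\]
Averaging gives $1-\eta<1-c+C(\eta+\bar d)$. Thus $\bar d\ge c'$ for all small $\eta$, where $c'>0$ depends only on $\delta$. Finally, $b\tau=b-bd/u\le b-d/2$. So $\overline{b\tau}\le1+\eta-c'/2\le1-\eta$ when $\eta$ is small enough.
\end{proof}

\begin{proof}[\underline{Proof of Theorem~\ref{thm:main}(b)}]
Here $t\to\infty$ and $t^2/n\to0$. We must show that $\Delta\ge(\frac12-o(1))\lambda^2$, so we may assume that $\Delta\le\lambda^2$. Claim~\ref{cl:rough} then gives
\begin{equation}
\label{eq:apriori}
U\le\lambda^2e^{C\sqrt t\ln t}.
\end{equation}
Call a quantity \emph{negligible} if it is $O(t^{-k})$ for every $k$.

\smallskip
\noindent\textbf{\emph{Step 1: a weighted measure on pairs.}}
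Let $\gamma=\frac1n\sum_i\ln\ell_i$ and $j=\lceil(t+t^{0.95})/\gamma\rceil$, so that $t\le j\le Ct$. Call $J$ \emph{regular} if
\[
\tfrac12t^{0.95}\le\ln(\lambda/p_J)\le2t^{0.95}.
\]
A sum of $j$ numbers drawn without replacement from a list in $[0,1]$ deviates from its mean by more than $z$ with probability at most $2e^{-2z^2/j}$~\cite{Hoeffding}. So $J$ is irregular with probability at most $2\exp(-ct^{0.9})$.

Put $G=p_JN_J/\lambda$, which has mean $1$ for each $J$. Let $T=t^{0.8}$, and let $\kappa\ge1$ be a constant to be chosen in Step 2. Define
\[
V(v)=\begin{cases}0,&v\le0,\\ v^2/(\kappa t),&0\le v\le T,\\ V(T)+v-T,&v\ge T,\end{cases}
\qquad w(G)=e^{-V(\ln G)},\qquad w(0)=1 .
\]
For large $t$, the function $V$ is convex and its right derivative $V'$ is at most $1$. Hence $Gw(G)$ is nondecreasing, and it is bounded by $e^{T-V(T)}$. The following three quantities are negligible:
\begin{equation}
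\label{eq:negl}
\E\bigl[G^2w;\ J\text{ irregular}\bigr],\qquad
\E\bigl[G^2w;\ J\text{ regular},\ G\ge e^{T-2}\bigr],\qquad
\E\bigl[Gw\,p_J/\lambda\bigr].
\end{equation}
The first is at most $e^T\Pr(J\text{ irregular})$. For the second, apply~\eqref{eq:tail} with $K=e^{T-2}\lambda/p_J$. This bounds it by $CjU\lambda^{-2}e^{-V(T)}$, which is negligible by~\eqref{eq:apriori} because $V(T)=t^{0.6}/\kappa$. In the third, regular $J$ contribute at most $\exp(-\frac12t^{0.95})$. Irregular $J$ contribute at most the first quantity, because $Gp_J/\lambda\le G^2$.

Let $W=\int w\,dm_j$, and let $\mu=w\,m_j/W$. By~\eqref{eq:list},
\begin{equation}
\label{eq:mu}
W\,\E_\mu f=\lambda^2\,\E\bigl[f\cdot(G^2-Gp_J/\lambda)\,w\bigr]\qquad\text{for }f=f(J,G).
\end{equation}
If $f$ is bounded by a power of $t$, then the subtracted term contributes only $\lambda^2$ times a negligible quantity.

For large $t$ we have $G^2w(G)\ge2G-1$. This is clear for $G\le1$. For $1\le G\le4$, it follows from $w\ge1-(G-1)^2/(\kappa t)$. For $G\ge4$, it follows from $Gw(G)\ge4w(4)\ge2$. Taking expectations gives
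\begin{equation}
\label{eq:W}
W\ge(1-o(1))\lambda^2 .
\end{equation}

\smallskip
\noindent\textbf{\emph{Step 2: the mean of $h$ under $\mu$.}}
In the setting of~\eqref{eq:step}, put $G'=p_{J'}N'/\lambda$, so that $G=G'F$. Let
\[
\xi^2=\int(F-1)^2,\qquad \sigma=V'(\ln G'+1),\qquad r=\frac{w(G'F)}{w(G')} .
\]
Since $F\le2$, the ratio $r$ lies between $1$ and $F^{-\sigma}$. Hence $F^2|r-1|\le4\sigma|F-1|$. Also $\int(\phi-F^2)=-\xi^2$ and $|\phi-F^2|\le CF^2$. Therefore
\begin{equation}
\label{eq:ims}
\int(\phi-F^2)\,r=-\xi^2+\int(\phi-F^2)(r-1)\le-\xi^2+C\sigma\xi\le C\sigma^2 .
\end{equation}
The set $\{F\ge1/2\}$ has measure at least $1/3$. On it we have $G^2w(G)\ge G'^2w(G')/4$ and $\sigma\le V'(\ln G+2)$. Consequently
\[
G'^2w(G')\,\sigma^2\le12\int G^2w(G)\,V'(\ln G+2)^2\,dz .
\]
Insert this and~\eqref{eq:ims} into~\eqref{eq:step}, using $p_{J'}^2N'(N'-1)\le\lambda^2G'^2$. We obtain
\begin{equation}
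\label{eq:hbound}
\int h_J\,w\,dm_j\le\lambda^2\,\E\Bigl[G^2w(G)\bigl(1+C\,V'(\ln G+2)^2\bigr)\Bigr].
\end{equation}
Write $\widetilde V=\min(V(\ln G),V(T))$. When $G<e^{T-2}$,
\[
V'(\ln G+2)^2\le\frac{8\widetilde V}{\kappa t}+\frac{32}{t^2}.
\]
The region $G\ge e^{T-2}$ contributes negligibly to the expectation in~\eqref{eq:hbound}, by~\eqref{eq:negl}. Now divide by $W$, and use \eqref{eq:mu}, \eqref{eq:W}, \eqref{eq:hJ} and $j/n=o(1/t)$. This gives
\[
\E_\mu h\le1+\frac{C_1}{\kappa t}\,\E_\mu\widetilde V+o(1/t),
\]
where $C_1$ does not depend on $\kappa$. Fix $\kappa$ so that $C_1j\le\kappa t$. Then the random variable $\Xi=\widetilde V-j(h-1)$ satisfies
\begin{equation}
\label{eq:Xi}
\E_\mu\Xi\ge-o(1),\qquad \Xi\le Ct .
\end{equation}

\smallskip
\noindent\textbf{\emph{Step 3: a third survivor is rare.}}
We show that the event $\mathcal B=\{N\ge3,\ \Xi\ge-1\}$ has negligible $\mu$-probability. On $\mathcal B$ we have $h\le1+(V(T)+1)/j$, which is at most $1+\eta$ for large $t$. Here $\eta$ is from Claim~\ref{cl:triple}.

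Now put $K=\exp(3t^{0.95})$. If $J$ is regular and $G<e^{T-2}$, then $N_J\le K$. So $\mu(N_J>K)$ is negligible by~\eqref{eq:negl}. Since $\mu\le2m_j/\lambda^2$ for large $t$, it suffices to prove that
\begin{equation}
\label{eq:goal}
m_j\bigl(N_J\le K,\ N\ge3,\ h\le1+\eta\bigr)\le\lambda^2e^{-ct}.
\end{equation}

By~\eqref{eq:transfer}, $m_j(N_J\le K,\ h\le1-\eta)\le K(1-\eta)^j\Delta$. All pairs in a list have equal weight. So the lists of size at most $K$ that contain \emph{any} pair with $h\le1-\eta$ have total $m_j$-measure at most $K^3(1-\eta)^j\Delta\le\lambda^2e^{-ct}$.

On the rest of the event in~\eqref{eq:goal}, Claim~\ref{cl:triple} applies. There is then a third survivor $x''\in\cL_\emptyset$ for which $\frac1n\sum_ib_i\tau_i\le1-\eta$. Call an outcome $x''\ne x,x'$ with this last property \emph{distant} from $(x,x')$, and define
\[
S_k=\int_{N_J\le K}\ \sum_{\substack{x''\in\cL_J\\ \text{distant}}}\ \Bigl(\prod_{i\in J}\tau_i\Bigr)^k\,dm_j,\qquad k=0,1,2 .
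\]
Given $J$, $y_{J^c}$ and the pair, an outcome $x''\in\cL_J$ belongs to $\cL_\emptyset$ with probability $\prod_{i\in J}\tau_i$. So the remaining measure is at most $S_1$. The same fact, followed by $N\le N_J$ and Maclaurin's inequality, gives
\[
S_2=\int_{N_J\le K}\sum_{\substack{x''\in\cL_\emptyset\\ \text{distant}}}\prod_{i\in J}\tau_i\ dm_j
\le\int_{N\le K}\sum_{\substack{x''\in\cL_\emptyset\\ \text{distant}}}\E_J\prod_{i\in J}b_i\tau_i\ dm_0
\le K^2(1-\eta)^j\Delta .
\]
Also $S_0\le K\,m_j(N_J\le K)\le K^2U$. By the Cauchy--Schwarz inequality and~\eqref{eq:apriori}, $S_1\le\sqrt{S_0S_2}\le\lambda^2e^{-ct}$. This proves~\eqref{eq:goal}.

\smallskip
\noindent\textbf{\emph{Step 4: conclusion.}}
We have $h^{-j}\ge e^{-j(h-1)}$ and $1/w\ge e^{\widetilde V}$. So~\eqref{eq:transfer} gives $\Delta\ge W\,\E_\mu[e^\Xi/N]$. Outside $\mathcal B$, either $N=2$ or $1+\Xi<0$, and in both cases $e^\Xi/N\ge(1+\Xi)/2$. By~\eqref{eq:W}, \eqref{eq:Xi} and Step 3,
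\[
\Delta\ge\frac W2\bigl(1+\E_\mu\Xi-Ct\,\mu(\mathcal B)\bigr)\ge\Bigl(\frac12-o(1)\Bigr)\lambda^2 .\qedhere
\]
\end{proof}

\underline{Note}: It is essential that the biases are chosen before any report is seen. Suppose instead that the RIC may choose each BIP after hearing the previous ones, with $\ell_i=\ell\in(1,2)$ and $p=1/\ell$. It can give the $m$ surviving outcomes consecutive arcs around the circle, which leaves $\lfloor pm\rfloor$ or $\lceil pm\rceil$ survivors. After $\log_\ell M+O(1)$ reports, $m\le1/(1-p)$. From then on, each report multiplies $\E[m(m-1)]$ by $2p-1$. By~\eqref{eq:error}, the error is $O(\lambda^{\beta})$ with $\beta=-\log_\ell(2-\ell)>1$. So Theorem~\ref{thm:main} cannot be proved by an argument that also covers adaptive choice, such as the induction used for Theorem~\ref{thm:weak}.

\subsection{The number of providers and the size of codes}

\begin{proof}[\underline{Proof of Corollary~\ref{cor:number}}]
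Let $\nu=\log_\ell(M/2\varepsilon)$. Then $\lceil\nu\rceil$ BIPs suffice, by Theorem~\ref{thm:main}(a). For any fixed $\theta>0$, Theorem~\ref{thm:main}(b) shows that $\lfloor\nu-\theta\rfloor$ BIPs eventually have error above $\varepsilon$, and fewer BIPs do no better.

For an unbiased BIP, $I(X;Y_i)$ is at most the $\chi^2$-divergence of $P_i(\cdot|x)$ from the uniform distribution, which equals $(\ell-1)^2/(M-1)$. Fano's inequality gives
\[
\frac{n(\ell-1)^2}{M-1}\ge(1-\varepsilon)\ln M-\ln2 .\qedhere
\]
\end{proof}

\begin{proof}[\underline{Proof of Corollary~\ref{cor:code}}]
A code with $M$ words is a system of $n$ eliminating BIPs with $\ell_i=q/(q-1)\le3/2$, so $\lambda=Me^{-nC_q}$. For a code with independent uniform letters, $N(y)$ is again binomial. Hence some code has $P_e\le\lambda/2$.

Conversely, fix $\theta>0$. By Theorem~\ref{thm:main}(b), every code with $\lceil(2+\theta)\varepsilon e^{nC_q}\rceil$ words eventually has error above $\varepsilon$. So does every larger code, because keeping only its most reliable words does not increase the average error.

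For the last statement, apply Theorem~\ref{thm:main}(a) with $M=\lceil e^{nR}\rceil$ and let $n\to\infty$. Together with the random code, this gives
\[
C_q-R\le E(R)\le C_q-R+C(C_q-R)^2/R .\qedhere
\]
\end{proof}

\section{Numerical Examples}
\label{sec:num}

The values in this section are computed directly from the formulas above.

For $M=3$ and BIPs that are right half of the time, Theorem~\ref{thm:weak} gives $P_e^*=2^{-n}$. Each optimal BIP names one of the two wrong outcomes at random.

For $M=10^6$, $\ell=3/2$ and target error $0.01$, randomly biased BIPs succeed with $n=44$. Unbiased BIPs need $n>5\times10^7$, by Fano's inequality. The composition rule for maximal leakage gives only $n\ge35$. Theorem~\ref{thm:main} shows that gaps of this kind close at the upper end as the parameters grow, although its $o(1)$ term is not explicit enough to certify the value $44$. At $\ell=2$, twenty BIPs make no error at all.

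\section{Conclusions}
\label{sec:conclusion}

We studied how providers of fixed accuracy should be biased when an event has many outcomes. The optimal providers only rule outcomes out. When they are weak enough to do so one outcome at a time, the optimum has a closed form. When there are many outcomes and the providers are below twice chance, the least error is asymptotically $M/(2\ell_1\cdots\ell_n)$. The RIC then gains enormously from bias, but it gains nothing further from coordinating the biases. At twice chance, coordination removes the error entirely.

Three cases are not settled here. We do not know the exact limit of $P_e^*$ when $\lambda$ stays constant. We do not know whether the constant $\frac12$ persists when $t$ is a small multiple of $\ln M$. For non-integer $\ell>2$, certainty is attainable, but the least number of BIPs that attain it remains open.

\end{document}
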